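# GROWTH LAWS FOR THE NUMBER OF EFFICIENT DECISION-MAKING UNITS SAMPLED FROM A DEFINABLE INFINITE POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $n$ Decision-Making Units be drawn independently from a population whose labels, inputs, outputs and density are definable from restricted analytic functions and the exponential. We show that the expected numbers of DEA-efficient and of Pareto-efficient units are regularly varying, and that each count divided by its mean converges in law. Suppose further that the normalized activities fill a subanalytic convex body, flat off the frontier, with density between positive constants. Then the expected number of DEA-efficient units is asymptotic to $Cn^{r/(r+2)}(\log n)^\beta$, where $r$ is the greatest number of nonzero principal curvatures and $\beta$ is an integer. The same law holds for the expected face numbers of uniform random polytopes in every subanalytic convex body.

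**Key Words:** Data Envelopment Analysis, Pareto Efficiency, Semi-infinite Programming, Random Polytopes, O-minimality

## 1. Introduction

Data Envelopment Analysis (DEA) rates each of finitely many decision-making units (DMUs) against the others [1]. Charnes, Cooper and Wei [2] embedded such a finite set in an infinite one, with labels $x\in X\subset\mathbb R^k$, $m$ inputs $f(x)$ and $s$ outputs $g(x)$. They compared DEA efficiency with Pareto efficiency, and intended their model to support statistical work on a wide variety of populations. Two questions arise at once. If $n$ units are drawn, how many will be efficient in each sense? How large is the bias of the average score?

The known answers concern particular geometries. For a smooth frontier, curved in every direction except along rays, the bias under constant returns to scale has order $n^{-2/(m+s)}$ [3]; see [4] for a survey. Pareto-efficient points have been counted for independent coordinates [5] and for uniform samples from polytopes [6].

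Counting DEA-efficient units is a form of the random polytope problem of Rényi and Sulanke [7]. For uniform samples from a convex body in $\mathbb R^d$, the order of the expected number of vertices lies between $(\log n)^{d-1}$ and $n^{(d-1)/(d+1)}$. For most bodies, in the sense of Baire, it oscillates between nearly these extremes [8]. Exact asymptotics are known at the two ends [9], [10], [11]. Other shapes have been treated one at a time, among them products of balls [12] and samples from the boundary of a simple polytope [13].

We replace geometric regularity by the requirement that the model be given by formulas, in the sense of Definition 2. Theorem 3 shows that both counts then obey a growth law and a limit law. The population may be nonconvex, lower-dimensional or unbounded, and strict complementarity is not assumed. The main tool is Theorem 1, which evaluates integrals of nonnegative definable functions definably, to any prescribed relative error.

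For subanalytic convex populations satisfying (A3) and (A4) below, Theorem 4 identifies the exponent as $r/(r+2)$. It is fixed by the curvature of the smooth part of the frontier, and edges and corners can contribute only logarithms. With one more assumption, the bias has order $n^{-2/(r+2)}(\log n)^\beta$. Theorem 5 gives the corresponding law for random polytopes in all subanalytic, and so all semialgebraic, convex bodies. To our knowledge these results are new.

As in [2], only the CCR ratio model is treated. We prove that the leading constants exist and we bound $\beta$, but we do not evaluate them. The limit law is of first order and is not a central limit theorem.

## 2. Model and Definitions

For $S\subset X$ and $x^0\in S$, the score of $x^0$ relative to $S$ is

$$
(P_S)\quad\begin{cases}\theta_S(x^0)=\sup\ \mu^Tg(x^0)\\ \text{s.t. }\ w^Tf(x)-\mu^Tg(x)\ge0\quad\text{for all }x\in S,\\ \qquad w^Tf(x^0)=1,\quad w\ge0,\quad\mu\ge0.\end{cases}
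$$

The population score $\theta=\theta_X$ is the reciprocal of the value of the semi-infinite program in [2].

**Assumption (A1).** $f>0$ and $g>0$ on $X$, and $x^1,x^2,\dots$ are independent with Lebesgue density $\pi$ on $X$.

**Definition 1.** The unit $x^0$ is *weakly DEA-efficient* in $S$ if $\theta_S(x^0)=1$. It is *DEA-efficient* if this value is attained with $w>0$, $\mu>0$. It is *Pareto-efficient* if no $x\in S$ dominates it, that is, has $f(x)\le f(x^0)$ and $g(x)\ge g(x^0)$ with some inequality strict.

After rescaling, DEA efficiency is the consistency of

$$
w\ge\mathbf 1,\quad \mu\ge\mathbf 1,\quad w^Tf(x^0)=\mu^Tg(x^0),\quad w^Tf(x)\ge\mu^Tg(x)\ \ (x\in S).\tag{1}
$$

A unit with the greatest ratio $\mu^Tg/w^Tf$ for some positive $w,\mu$ is DEA-efficient. If $S$ is finite and the ratio is strictly greatest, nonzero $w,\mu\ge0$ suffice, by perturbation.

For $S=\{x^1,\dots,x^n\}$, let $D_n$ and $P_n$ be the numbers of DEA-efficient and Pareto-efficient units. Then $1\le D_n\le P_n\le n$. The bias of the average score is
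$$B_n=E[\theta_S(x^1)-\theta(x^1)].$$

**Definition 2.** A *restricted analytic function* agrees on a closed cube with a function analytic near that cube, and is zero elsewhere. A set or function is *subanalytic* (we always mean globally subanalytic) if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and restricted analytic functions. It is *definable* if $\exp$ may also be used.

**Assumption (A2).** $X$, $f$, $g$ and $\pi$ are definable.

This admits Leontief, Cobb–Douglas, CES and translog forms, and normal, exponential, beta and gamma densities. The law of $(f,g)$ may be singular or have atoms.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if each is at most a constant multiple of the other. A function $G$ is *regularly varying* with index $\alpha$ if $G(\lambda t)/G(t)\to\lambda^\alpha$ for all $\lambda>0$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. We use the following published facts.

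**(F1)** [14], [15]. Both classes are o-minimal. In particular:

- Their sets split into finitely many cells. A cell in $\mathbb R^p\times\mathbb R$ has fibres that are all points or all open intervals, and it has a definable section.
- Definable maps do not raise dimension, and a definable $C^1$ map of rank at most $r$ has image of dimension at most $r$.
- The boundary of a definable convex body is $C^2$ on a dense open subset.
- A definable function of one variable is piecewise $C^1$ and monotone, so it has one-sided limits in $[-\infty,\infty]$.

Applying the last fact to $tG'/G$ shows that a bounded definable $G\ge0$ is, as $t\downarrow0$, either regularly varying or $O(t^A)$ for every $A$.

**(F2)** [14]. A definable function is given on each of finitely many definable pieces by a *term*, that is, a composition of polynomials, restricted analytic functions, $\exp$ and $\log$. Here $\log y=0$ for $y\le0$.

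**(F3)** [16]. Given finitely many subanalytic functions $s_j(t,y)$, with $y\in\mathbb R$, the domain splits into finitely many subanalytic pieces on each of which $|s_j|\asymp a_j(t)|y-\chi(t)|^{p_j}$. The $p_j$ are rational, $a_j$ and $\chi$ are subanalytic, and $y\ne\chi(t)$.

**(F4)** [17]. The volume of a bounded subanalytic family of sets with parameter $t\downarrow0$ is eventually zero or is $\sim ct^a|\log t|^b$, with $a$ rational and $b$ a nonnegative integer.

**(F5)** (Yomdin–Gromov parametrization [18].) In a definable family of subsets of the unit ball of dimension at most $r$, each member is the union of boundedly many images of $(0,1)^r$ under maps of uniformly bounded $C^2$ norm.

**(F6)** (Karamata [19].) If the distribution function $H$ of a finite measure on $[0,\infty)$ is regularly varying at $0$ with index $a$, then $\int e^{-nt}dH(t)\sim\Gamma(1+a)H(1/n)$.

## 3. Sampled Systems of Linear Inequalities

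Integrals of definable functions need not be definable. Definable approximations of volumes with small additive error are known [20], but our probabilities tend to zero, so we need small relative error. The proof below is a parametric version of asymptotic integration in Hardy fields of finite rank [21]. Lemma 1, a form of the valuation inequality used in [14], makes it terminate.

**Lemma 1.** *Let $s_0,\dots,s_h$ be nowhere vanishing subanalytic functions on a subset of $\mathbb R^h$. The set splits into finitely many subanalytic pieces, on each of which $\sum_j\lambda_j\log|s_j|$ is bounded for some nonzero rational vector $\lambda$.*

Proof: For $h=0$ the set is a point. For $h>0$, apply (F3) in the last variable, and choose $h$ independent rational vectors orthogonal to $(p_0,\dots,p_h)$. The corresponding products of powers of the $|s_j|$ are comparable to $h$ positive subanalytic functions of $h-1$ variables. Apply the induction hypothesis to these. The resulting $\lambda$ is nonzero by independence. Q.E.D.

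**Theorem 1** (Approximate Integration). *Let $F(t,x)$ be definable with values in $[0,\infty]$, where $t$ and $x$ are vectors. For every $\eta>0$ there is a definable $G$, with values in $[0,\infty]$, such that*
$$G(t)\le\int F(t,x)\,dx\le(1+\eta)G(t)\quad\text{for all }t.$$

Proof: By Tonelli's theorem and induction we may take $x$ scalar. Write $\partial=\partial/\partial x$. We subdivide the domain into cells several times and add the results. Cells with point fibres, and cells where $F$ is $0$ or $\infty$, are immediate.

On each remaining cell it suffices to find a definable $\Phi$, of class $C^1$ in $x$, with
$$|\partial\Phi/F-1|\le3\delta,\tag{2}$$
where $\delta\le1/4$ is as small as we please. Indeed, the total increment of $\Phi$ along a fibre is a definable function of $t$.

By (F2) we may assume that $F$ is a term. Let $\xi(t,x)\in\mathbb R^h$ list the values of all its subterms. Subdivide so that the argument of each restricted analytic function stays in its cube or stays outside it, and the argument of each logarithm stays positive or stays nonpositive. Then $\xi$ is analytic along fibres.

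Let $\mathcal R$ be the real algebra generated by the $\xi_i$, the reciprocals of the positive arguments of logarithms, and all partial derivatives of the restricted analytic functions, evaluated at their arguments. By the chain rule $\mathcal R$ is closed under $\partial$. Each of its elements is a subanalytic function of $\xi$.

Put $F_0=F$ and $y_0=x$, and define recursively
$$y_{j+1}=\log|F_j|,\qquad F_{j+1}=FF_j/\partial F_j,$$
so that
$$F=F_j\,\partial y_j\quad\text{for every }j.\tag{3}$$
Before each step, subdivide so that $\partial F_j$ vanishes everywhere or nowhere. If it vanishes everywhere, $\Phi=F_jy_j$ satisfies (2). Otherwise we reach $F_0,\dots,F_h$. These are nowhere vanishing quotients of elements of $\mathcal R$, hence subanalytic functions of $\xi$.

By Lemma 1 we may assume that, for some $i$,
$$\Lambda=\log|F_i|+\sum_{j>i}\lambda_j\log|F_j|$$
is bounded on the cell. Take $\delta$ so small that $\sum_{j>i}|\lambda_j|\delta^{j-i}\le1/2$. For $j<h$ put
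$$c_j=\frac{\partial\log|F_{j+1}|}{\partial\log|F_j|}=\frac{\partial F_{j+1}}{F}.$$
Subdivide once more, so that $\Lambda$ varies by at most $\delta$ and one of the following cases holds throughout the cell.

(i) *For some $j$ and some constant $c\ne0$, $|c_j/c-1|\le\delta$.* Take $\Phi=F_{j+1}/c$.

(ii) *For some $j$, $|c_j|\ge1/\delta$.* By (3), $y=y_j$ is a coordinate on each fibre. Put $\psi=F_j/(dF_j/dy)$. Then $F_{j+1}=F_j\psi$ and $c_j=1+d\psi/dy$. Thus $\psi$ does not vanish and $|d\psi/dy|\ge1/\delta-1$. The end $y_*(t)$ of the $y$-interval toward which $|\psi|$ decreases is therefore finite, and $|\psi|\ge(1/\delta-1)|y-y_*|$. Take $\Phi=F_j\cdot(y-y_*)$. Then
$$\partial\Phi=F\,[1+(y-y_*)/\psi],$$
which gives (2).

(iii) *For all $j$, $|c_j|\le\delta$.* Then
$$\partial\Lambda=\Big(1+\sum_{j>i}\lambda_jc_i\cdots c_{j-1}\Big)\,\partial\log|F_i|,$$
and the bracket is at least $1/2$. If $i<h$, then $\log|F_i|$ is monotone on fibres. If $i=h$, it equals $\Lambda$. In either case it varies by at most $2\delta$ on each fibre. With a definable section $x_*(t)$, take $\Phi=F_i(t,x_*(t))\,y_i$. Then (3) gives (2). Q.E.D.

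Now let $\Sigma(z)$ and $\Sigma(z,x)$, for $z\in\mathbb R^p$ and $x\in X$, be systems of a fixed number of affine inequalities $\ell(v)\ge0$ in $v\in\mathbb R^q$, with definable coefficients. Put
$$p_n(z)=\Pr\{\Sigma(z),\Sigma(z,x^1),\dots,\Sigma(z,x^n)\text{ have a common solution}\}.$$

Counting by optimal bases, as in the next lemma, is familiar from [22] and [23]. Removing degeneracy by perturbation goes back to Charnes [24].

**Lemma 2.** *Let $X$ be definable and $Y=X\times[0,1]$. There are definable sets $Z_j\subset\mathbb R^p\times Y^j$ and definable families $V_j(z,y)\subset Y$ with the following property. For any Borel sampling law on $X$, with $\nu$ its product with the uniform law on $[0,1]$, and any $n>q$,*
$$p_n(z)=\sum_{j=0}^q\binom nj\int 1_{Z_j}(z,y)\,[1-\nu(V_j(z,y))]^{n-j}\,d\nu^j(y).\tag{4}$$
*These sets are subanalytic if $X$ and the coefficients are. If $X$ is convex and $\Sigma(z,x)$ is one inequality with coefficients affine in $x$, then each $V_j(z,y)$ is convex.*

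Proof: Give unit $i$ an independent uniform mark $u_i$. For $\delta>0$, relax its inequalities to $\ell(v)+\delta u_i\ge0$. Leave $\Sigma(z)$ unchanged and always impose it. For a consistent set $I$ of units, let $v(I)$ be the solution of least norm. Call a unit *slack* at $v$ if all its inequalities hold strictly, and *active* if they hold but one is an equality.

Suppose the whole sample is consistent, with least-norm solution $v$ and active set $I$. By convexity $v(I)=v$. By the Kuhn–Tucker conditions and Carathéodory's theorem, there are at most $q$ units such that deleting any other unit leaves $v$ unchanged. If such another unit $i$ is active, then $u_i$ takes one of finitely many values determined by $x^i$ and the remaining marked units. This has probability zero. Hence $|I|\le q$ almost surely.

Conversely, suppose $I$ is consistent, its members are active at $v(I)$, and all other units are slack there. Then the sample is consistent and its active set is $I$.

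This proves (4) for the relaxed systems, with the following sets. The set $Z_j^\delta$ consists of the consistent $j$-tuples whose members are all active. The set $V_j^\delta$ consists of the marked units that are not slack at the tuple's least-norm solution; it is empty for inconsistent tuples. These sets are definable jointly in $\delta$, and are subanalytic or convex under the stated conditions.

Let $\delta\downarrow0$. By (F1) their indicators converge pointwise. The limit sets are described by first-order formulas, and convexity is preserved. By Farkas' lemma, an inconsistent finite system stays inconsistent under small relaxations. Dominated convergence now gives (4). Q.E.D.

**Theorem 2.** *Assuming (A1) and (A2), let $\rho\ge0$ be definable and integrable, and put $J_n=\int p_n(z)\rho(z)\,dz$. Then $J_n$ is either negligible or asymptotic to a definable regularly varying function of $n$.*

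Proof: Fix $j$ and put $\tau=\nu(V_j(z,y))$. Let $H(t)$ be the measure of $Z_j\cap\{\tau\le t\}$ under $\rho\,dz\,d\nu^j$. By Lemma 2 the $j$th term of $J_n$ is
$$\binom nj\int(1-t)^{n-j}\,dH(t).\tag{5}$$

Theorem 1 gives a definable $\tilde\tau$ with $\tilde\tau\le\tau\le(1+\eta)\tilde\tau$. Applied again, to the measure of $Z_j\cap\{\tilde\tau\le t\}$, it gives a bounded definable $G_\eta$ with
$$G_\eta\big(t/(1+\eta)\big)\le H(t)\le(1+\eta)G_\eta(t).\tag{6}$$

If $G_1=O(t^A)$ for all $A$, then (5) is negligible. Otherwise $G_1$ is regularly varying at $0$, with some index $a\ge0$. Then (6) gives $H\asymp G_1\asymp G_\eta$ near $0$. By (F1), $G_\eta/G_1$ has a finite positive limit. Using (6) again,
$$\limsup_{t\downarrow0} H/G_1\le(1+\eta)^{1+a}\liminf_{t\downarrow0} H/G_1 .$$
Since $\eta$ is arbitrary, $H\sim cG_1$ with $0<c<\infty$.

By (F6), applied in the variable $-\log(1-t)$, the term (5) is asymptotic to $c\,\Gamma(1+a)\,n^jG_1(1/n)/j!$. Summing over $j$ completes the proof. Q.E.D.

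## 4. DEA Efficiency and Pareto Efficiency in the Sample

**Theorem 3.** *Assuming (A1) and (A2), let $N_n$ be either $D_n$ or $P_n$. Then:*

*(i) $EN_n\sim\varphi(n)$, where $\varphi$ is definable and regularly varying with index $\alpha\in[0,1]$.*

*(ii) $N_n/EN_n$ converges in law, with all its moments.*

*(iii) $B_n$ is either negligible or asymptotic to a definable regularly varying function.*

Proof: Let $z$ be the label of the unit being rated, and take $\rho=\pi$. For DEA efficiency use the system (1). For Pareto efficiency let $\Sigma(z,x)$ be $-1\ge0$ if $x$ dominates $z$, and $1\ge0$ otherwise. In both cases $EN_n=nJ_{n-1}$. Since $1\le N_n\le n$, Theorem 2 gives (i).

For (ii), let $z$ list $j$ labels. Give each its own unknowns, and place the comparisons among these $j$ units in $\Sigma(z)$. The $j$th factorial moment of $N_n$ is then
$$E(N_n)_j=n(n-1)\cdots(n-j+1)\,J^{(j)}_{n-j},$$
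where $J^{(j)}$ is again covered by Theorem 2. By (F1), $E(N_n)_j/\varphi(n)^j$ has a limit $m_j\in[0,\infty]$.

To bound it, take $j$ disjoint groups of $b=\lfloor(n-j)/j\rfloor$ units from the rest of the sample. If all $j$ listed units are efficient, the $i$th is efficient against the $i$th group. These events are independent, so $J^{(j)}_{n-j}\le(J_b)^j$. By (i), $J_b\sim j^{1-\alpha}\varphi(n)/n$. Hence $m_j\le j^j\le e^jj!$.

Now $EN_n^h=\sum_jS(h,j)E(N_n)_j$, where $S(h,j)$ are the Stirling numbers of the second kind, and $\varphi$ has a limit in $[1,\infty]$. So $EN_n^h/\varphi(n)^h$ converges, to a limit at most
$$e^h\sum_jS(h,j)\,j!\le e^hh^h\le e^{2h}h!.$$
Moments of this size determine a law, which proves (ii).

For (iii), take $z=(x^0,t)$ and $\rho=\pi(x^0)\,1\{\theta(x^0)<t\le1\}$. The sample score is at least $t$ exactly when the constraints of $(P_S)$ are consistent with $\mu^Tg(x^0)\ge t$. For this system $B_n=J_{n-1}$, and Theorem 2 applies. Q.E.D.

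**Corollary 1.** *Assuming (A1) and (A2), the ratio $ED_n/EP_n$ is regularly varying and converges in $[0,1]$.*

The two indices can differ, and the limit in (ii) need not be constant. For example, let labels be uniform on $X=[0,1]\cup[2,3]$, with one input $f=1$ and outputs
$$g(x)=(1+x^2,\,3-x^4)\ \text{ on }[0,1],\qquad g(x)=(3,\,5-x)\ \text{ on }[2,3].$$
Let $2+y_n$ be the least sampled label in $[2,3]$. This unit dominates the others of its kind, and $ny_n/2$ tends in law to a standard exponential variable $\zeta$.

A unit in $(0,1]$ is Pareto-efficient exactly when $x^4<y_n$. It is DEA-efficient if the tangent to the output parabola at that unit passes above $(3,3-y_n)$, that is, if $4x^2-x^4\le y_n$. At most one further unit in $(0,1]$ is DEA-efficient. Therefore, in law,
$$D_n/n^{1/2}\to(\zeta/8)^{1/2},\qquad P_n/n^{3/4}\to(\zeta/8)^{1/4}.$$

If $x-2$ is replaced by a product of two independent uniform labels, $y_n$ has order $1/(n\log n)$ and $D_n$ has order $(n/\log n)^{1/2}$. So the simple form found in the next section does not hold for all definable populations.

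## 5. Case of a Convex Population

DEA efficiency depends only on the normalized activities
$$z=(a,b)=(f,g)/\mathbf 1^Tf,$$
which lie in an affine space of dimension $d=m+s-1$. We identify this space isometrically with $\mathbb R^d$.

**Assumption (A3).** The normalized activities form a subanalytic convex body $K\subset\mathbb R^d$, and their law has a density between two positive constants on $K$.

**Assumption (A4).** The boundary points of $K$ that are not weakly DEA-efficient in the population lie in finitely many hyperplanes.

Assumption (A4) holds when $K$ is cut from a convex, freely disposable, constant-returns technology by finitely many linear restrictions.

**Definition 3.** The *curvature rank* $r$ of a definable convex body is the greatest number of nonzero principal curvatures at a point near which its boundary is $C^2$.

The tangent halfspaces at such points are determined by their normals, and the Gauss map has rank at most $r$. They therefore form a set of dimension at most $r$. Their intersection is the body, because the $C^2$ points are dense in its boundary. So the body is the solution set of a semi-infinite system with an index set of dimension at most $r$. This property passes to hyperplane sections, which permits an induction.

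Call a family of convex bodies an *$r$-family* if its members have the form $\{z:\ell(z)\ge0\text{ for all }\ell\in L\}$, where $L$ runs through a definable family of sets of affine functions with $\dim L\le r$. For $z\in K$ put
$$R(z)=(K-z)\cap(z-K),\qquad M(z)=\operatorname{vol}R(z).$$
Thus $z+R(z)$ is the Macbeath region at $z$. The selection of caps in the next proof follows Ewald, Larman and Rogers [25] and Bárány and Larman [8].

**Lemma 3.** *For an $r$-family in $\mathbb R^d$, put $\sigma_0=2/(r+2)$ and*
$$\kappa(\sigma)=\sup_K\ (\operatorname{vol}K)^{\sigma-1}\int_KM(z)^{-\sigma}dz .$$
*Then $\kappa(\sigma)<\infty$ for $0<\sigma<\sigma_0$. If $d>r$, then $\kappa(\sigma)=O((\sigma_0-\sigma)^{-(d-r)})$ as $\sigma\uparrow\sigma_0$.*

Proof: Since $M\le\operatorname{vol}K$, the function $\kappa$ is nondecreasing and at least $1$. For $d=1$ it equals $1/(1-\sigma)$.

Let $d\ge2$. The quantity under the supremum is affinely invariant. By John's theorem we may replace the family by those affine images of its members that lie between the balls of radii $1$ and $d$ about the origin. Their sections by hyperplanes meeting the interior, in orthonormal coordinates, form an $r$-family in $\mathbb R^{d-1}$. Let $\kappa'$ be its constant. We claim that
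$$\kappa(\sigma)\le C\kappa'(\sigma)/(\sigma_0-\sigma).\tag{7}$$
Here and below, $C$ depends on the family but not on $\sigma$ or on the member $K$.

Write the inequalities of $K$ as $1-y^Tz\ge0$ for $y\in W$, where $W$ lies in the unit ball and $\dim W\le r$. Let $\gamma(z)=\sup_{y\in W}y^Tz$ be the gauge of $K$. The ball of radius $1-\gamma(z)$ about $z$ lies in $K$. Hence the region $1-\gamma>1/4$ contributes at most $C$ to the integral. The rest of the interior is the union of the shells
$$S_\eta=\{z:\eta<1-\gamma(z)\le2\eta\},\qquad\eta=2^{-3},2^{-4},\dots$$

We first cover a shell by caps. Extend the maps of (F5) for $W$ continuously to the closed cube, and evaluate them on a grid whose mesh is a small multiple of $\sqrt\eta$. This gives at most $C\eta^{-r/2}$ points $y_i$ in the closure of $W$. By multilinear interpolation, every point of $W$ is within $\eta/d$ of their convex hull.

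Put $\ell_i(z)=1-y_i^Tz$. Then $\ell_i\ge1-\gamma$, and each $z\in S_\eta$ has $\ell_i(z)\le3\eta$ for some $i$. Keep only the indices that occur in this way. For these, $1/(2d)\le|y_i|\le1$, and the caps
$$Q_i=\{z\in K:\ell_i(z)\le4\eta\}$$
have interior points and cover $S_\eta$.

Next we reduce the overlap. Let $z_i$ be the centroid of $Q_i$ and put $E_i=z_i+\frac12R(z_i)$. Minkowski's centroid inclusion $z_i-Q_i\subset d\,(Q_i-z_i)$ gives $Q_i-z_i\subset d\,R(z_i)$. Therefore every affine $\ell$ that is nonnegative on $K$ satisfies
$$\ell\le(d+1)\ell(z_i)\ \text{ on }Q_i,\qquad\tfrac12\ell(z_i)\le\ell\le\tfrac32\ell(z_i)\ \text{ on }E_i.\tag{8}$$

Select a maximal disjoint subfamily of the $E_i$, and index it by $j$. Each $E_i$ meets a selected $E_j$, and then (8) gives $\ell_j(z_i)\le3\ell_j(z_j)\le12\eta$. So, with $A=12(d+1)$, the selected enlarged caps
$$Q_j^*=\{z\in K:\ell_j(z)\le A\eta\}$$
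cover $S_\eta$.

Contraction by $1/A$ toward a point of $K$ with $\ell_j\le3\eta$ maps $Q_j^*$ into $Q_j$. Hence $\operatorname{vol}Q_j^*\le(2dA)^d\operatorname{vol}E_j$. The selected $E_j$ are disjoint and lie in $\{z\in K:1-\gamma\le6\eta\}$. Thus
$$\sum_j\operatorname{vol}Q_j^*\le C\eta.\tag{9}$$

Finally we slice. Let $K_{j,t}=K\cap\{\ell_j=t\}$, and let $M'$ be the Macbeath volume within this section. For $z\in S_\eta\cap K_{j,t}$, the set $R(z)$ contains the corresponding set of the section and also the ball of radius $\eta$. So $M(z)\ge(2\eta/d)M'(z)$. The definition of $\kappa'$ and Hölder's inequality give
$$\int_{S_\eta\cap Q_j^*}M^{-\sigma}\le C\kappa'\eta^{-\sigma}\int_0^{A\eta}(\operatorname{vol}_{d-1}K_{j,t})^{1-\sigma}dt\le C\kappa'(\operatorname{vol}Q_j^*)^{1-\sigma}.$$
Summing over $j$, with Hölder's inequality and (9),
$$\int_{S_\eta}M^{-\sigma}\le C\kappa'\eta^{-r\sigma/2}\eta^{1-\sigma}=C\kappa'\eta^{1-\sigma/\sigma_0}.$$
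Summing over $\eta$ proves (7). Induction on $d$ then gives finiteness for all $r$ and $d$.

It remains to prove the growth estimate. If $r=0$, start from dimension one and apply (7) $d-1$ times. If $r\ge1$, an $r$-family in $\mathbb R^r$ is also an $(r-1)$-family, since its supporting halfspaces are indexed by unit normals. Its constant is therefore finite at $\sigma_0<2/(r+1)$, and so is bounded for $\sigma\le\sigma_0$. Now apply (7) $d-r$ times. Q.E.D.

**Theorem 4.** *Assuming (A1)–(A4), let $r$ be the curvature rank of $K$. There are a constant $C>0$ and an integer $\beta$, with $0\le\beta\le d-1-r$, such that*
$$ED_n\sim C\,n^{r/(r+2)}(\log n)^\beta .$$

Proof: Let $p_n(z)$ be the probability that the activity $z$ is DEA-efficient against $n$ sampled units. Its average is $J_n=ED_{n+1}/(n+1)$. We first determine the form of $J_n$ and then its exponent.

Apply Lemma 2 to (1), with $K$ as the label set. The sets $Z_j$ and $V_j$ are subanalytic, and the $V_j$ are convex. The volume of a bounded convex set is comparable to the supremum of the volumes of the simplices it contains. By (A3), $\nu(V_j)$ is therefore comparable to a subanalytic function $\bar\tau$.

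Let $\bar H(t)$ be the volume of $Z_j\cap\{z\in K,\ \bar\tau\le t\}$. The function $H$ in (5) lies between $c\bar H(ct)$ and $C\bar H(Ct)$. By (F4) and integration by parts, each term (5) is negligible or comparable to a power of $n$ times a nonnegative integer power of $\log n$. Since $J_n\ge1/(n+1)$, the sum has the latter form. By Theorem 3(i) and (F1), comparability improves to
$$J_n\sim C\,n^{-\lambda}(\log n)^\beta,\qquad\beta\in\{0,1,2,\dots\}.\tag{10}$$

For an upper bound, note that $z+R(z)$ contains an ellipsoid centered at $z$ of volume at least $cM(z)$. If each of its $2^d$ open orthants contains a sampled point, then $z$ is interior to the sample's convex hull and is not efficient. Hence $p_n(z)\le2^de^{-cnM(z)}$. For $\sigma_0/2\le\sigma<\sigma_0$, Lemma 3 gives
$$\sum_{n\ge1}n^{\sigma-1}J_n\le C\int_KM^{-\sigma}\le C(\sigma_0-\sigma)^{-(d-r)}.\tag{11}$$
In particular $\lambda\ge\sigma_0$.

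We next show that $J_n\ge cn^{-\sigma_0}$. For $r=0$ this follows from $D_n\ge1$. Let $r\ge1$. The boundary points of rank $r$ form an open set with no flat open subset. By (A4), it contains a patch $U$ of weakly efficient points. After shrinking $U$, the boundary near it is the graph of a convex $C^2$ function whose Hessian is uniformly positive on a fixed $r$-dimensional subspace.

For $p\in U$, the cap of $K$ within distance $h$ of the tangent plane at $p$ has volume $O(h^{1+r/2})$, uniformly in $p$. To see this, contract the cap toward $p$ by a fixed factor. This maps it into the part of itself that lies in the graph neighborhood. That part has thickness $O(h)$. By strong convexity, the sections of its projection parallel to the fixed subspace have diameter $O(\sqrt h)$.

Since $K$ is compact and its activities are positive, the program for $p$ has optimal multipliers $w,\mu\ge0$ with $|w|\asymp|\mu|\asymp1$. They define the tangent plane at $p$. Thus
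$$\Delta_p(a,b)=1-\mu^Tb/w^Ta$$
is comparable on $K$ to the distance from that plane.

Take $h=n^{-\sigma_0}$, and let $z\in K$ be within $h$ of some $p\in U$. The set $\{\Delta_p\le\Delta_p(z)\}$ has probability $O(1/n)$. With probability bounded away from zero it contains no sampled unit. Then $z$ has strictly the greatest ratio and is DEA-efficient. Such $z$ fill a volume at least $ch$, so $J_n\ge cn^{-\sigma_0}$.

We conclude that $\lambda=\sigma_0$. By (10), the left side of (11) is then comparable to $(\sigma_0-\sigma)^{-\beta-1}$, so $\beta\le d-1-r$. Finally, $1-\sigma_0=r/(r+2)$. Q.E.D.

**Assumption (A5).** There is $c_0\in(0,1)$ such that, whenever $(a,b)\in K$ has score $\theta$, the activities $(a,tb/\theta)$ with $c_0\le t\le1$ also lie in $K$.

**Corollary 2.** *Assuming (A1)–(A5), $B_n\sim C'n^{-2/(r+2)}(\log n)^\beta$, with $C'>0$ and $\beta$ as in Theorem 4.*

Proof: Write the rated activity as $(a,tb^*)$, where $(a,b^*)$ has score one, so that $t$ is its population score. Condition on $(a,b^*)$ and on the other $n-1$ units. By (A3) and (A5), $t$ has a density between fixed positive constants on an interval $[t_0,1]$ with $t_0\le c_0$.

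Let $1-\omega$ be the greatest $t$ for which $(a,tb^*)$ lies in the freely disposable cone generated by the other units. Then $0\le\omega<1$. By linear programming duality the sample score is $\min\{1,t/(1-\omega)\}$. The error is at most $2\omega$, and it is at least $c\,\omega$ for $c_0\le t\le(1+c_0)/2$. Its conditional mean is thus comparable to $\omega$.

If $t>1-\omega$, the unit is strictly separated from the cone and is DEA-efficient. If $t<1-\omega$, it is inefficient. So its conditional probability of being efficient is also comparable to $\omega$. Hence $B_n\asymp ED_n/n$, and the ratio converges by Theorem 3 and (F1). Q.E.D.

For a fully curved frontier, $r=m+s-2$ and $\beta=0$, and we recover the order $n^{-2/(m+s)}$ of [3]. By contrast, the single-output frontier
$$b=\min\{\sqrt{a_1a_2},\ \sqrt{a_3a_4},\ a_5,\dots,a_m\}$$
has $r\le1$. Under (A1)–(A5) its bias is at most of order $n^{-2/3}$ times a power of $\log n$, for every fixed $m$. The exponent depends on the number of curved directions of the frontier, however many inputs and outputs are recorded.

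Dropping the sign restrictions on the multipliers gives the result for random polytopes.

**Theorem 5.** *Let $K\subset\mathbb R^d$, $d\ge2$, be any subanalytic convex body, of curvature rank $r$. Let $K_n$ be the convex hull of $n$ independent uniform points of $K$, and let $N_j(K_n)$ be its number of $j$-dimensional faces. There are an integer $\beta\in[0,d-1-r]$ and constants $C_j>0$ such that*
$$EN_j(K_n)\sim C_j\,n^{r/(r+2)}(\log n)^\beta\qquad(0\le j\le d-1),$$
$$E\operatorname{vol}(K\setminus K_n)\sim C_0\operatorname{vol}(K)\,n^{-2/(r+2)}(\log n)^\beta .$$

Proof: The points are almost surely in general position. So $j+1$ of them span a face exactly when some affine function vanishes at these points and is at least $1$ at all the others. This is a system of the kind considered in Section 3. Since $N_j(K_n)\ge1$ for $n>d$, Theorem 2 shows that each $EN_j(K_n)$ is asymptotic to a definable function.

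For $j=0$, the proof of Theorem 4 applies to this system. In the lower bound, take any patch of rank $r$ and let $\Delta_p$ be the distance from the tangent plane. Assumption (A4) is then not needed.

Bárány [26] proved that $EN_j(K_n)\asymp EN_0(K_n)$ for every convex body and every $j\le d-1$. By (F1) these ratios converge. The last formula follows from Efron's identity [27],
$$EN_0(K_{n+1})=(n+1)\,E\operatorname{vol}(K\setminus K_n)/\operatorname{vol}K.$$
Q.E.D.

For instance, the real positive semidefinite matrices of order $q\ge2$ and trace one have tangent halfspaces $\{Z:v^TZv\ge0\}$, $|v|=1$. Hence $r=q-1$, and the exponent of the expected face numbers is $(q-1)/(q+1)$.
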